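\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Clearing Markets of Non-Preemptive Loads without Replication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A market in which finitely many \textit{non-preemptive} loads buy energy at per-slot prices from a generator with convex costs is considered. Dahlin and Jain showed that it clears when every load is replicated infinitely often. We ask which loads need no replication. Place the start times of a load, followed by the option of going unserved if it has one, on a circle. Loads have \textit{single-peaked differences} if, for any two of equal duration, the difference of their per-unit valuations has at most one peak on this circle. Suppose that energy is offered in unit blocks, power levels are integers, durations are at least three slots, and the horizon is at least three times the longest duration. We prove that a set of load types has an exact competitive equilibrium, for all multiplicities and all convex block supplies, if and only if all levels equal one, all durations are equal, and differences are single-peaked. For arbitrary levels, durations and convex costs, single-peaked differences allow every load to receive a best response while each slot is out of balance by less than the sum, over durations, of the largest level. This bound is sharp. With two peaks, even for unit levels and any one duration of at least two slots, the replication factors at which the market clears can form any additive semigroup of positive integers, the least of them can be exponential in the horizon, and existence is NP-hard to decide. Finally, we apply the criterion to electric vehicles with preferred charging windows.
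\end{abstract}

\begin{IEEEkeywords}
Power system economics, competitive equilibrium, non-preemptive scheduling, electric vehicles
\end{IEEEkeywords}

\section{Introduction}
Electricity markets rest on a simple arrangement: a price is posted for each period, every participant does what is best for it at those prices, and supply meets demand. The arrangement is sound when consumption can be adjusted continuously. Much of the flexibility now entering the grid is of another kind. An appliance cycle or a constant-rate electric vehicle (EV) charging session can be moved in time, but once begun it runs to completion. For such \textit{non-preemptive} loads there may be no prices at which the market clears.

Dahlin and Jain \cite{DJ} study a market in which each such load reports two disutility curves, one for early and one for late service. They relax the binary start decisions, derive prices from the relaxation, and justify these prices by replication. Each load is split into $N$ small copies, and the relaxation becomes exact as $N\to\infty$. This work considers the other end of that limit. For which reported curves does the market already clear at $N=1$? When it does not, for which $N$ does it clear?

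With indivisible goods, an equilibrium exists exactly when the welfare problem and its convex relaxation have the same value \cite{BM}. This is assured for gross substitutes \cite{KC}, for unimodular demand types \cite{BK}, and for a continuum of buyers \cite{AWW}. In scheduling markets it holds for one-slot jobs and can fail for longer ones \cite{WWWM}. Conditions on demand types restrict each buyer separately. They cannot answer our question, because all loads of a given level and duration have the same demand type, whatever their curves. More recently, H\"ubner \cite{H} found that exact equilibria are frequent in several European electricity markets, and bounded their probability from below in a random model with many convex bidders. Here no load is convex and nothing is random.

Closest to this work are integrality results for jobs of equal length. Verma and Dessouky \cite{VD} prove that the time-indexed relaxation on one machine has an integral optimum under a dominance condition that compares the penalties of different jobs. Further classes of costs, and parallel machines, are treated in \cite{BrK,ADH}. The idea of exchanging fractional mass until jobs no longer interleave, which we use in Lemma~\ref{uncross}, comes from \cite{VD,ADH}. For unit levels, mandatory service and differences that are unimodal on the line, our Theorem~\ref{exact} is best viewed as a market version of that work. Those results give sufficient conditions. We find a condition that is also necessary, and we allow unserved loads, convex supply and, in the rounding theorem, unequal levels.

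\subsection{Statement of Contributions}
Our results concern one property of pairs of loads, \textit{single-peaked differences} (Definition~\ref{spd}).
\begin{itemize}
\item We characterize the sets of load types that clear without replication for all multiplicities and all block supplies. For integer levels, durations of at least three, and a horizon of at least three times the longest duration, they are exactly those with unit levels, a common duration and single-peaked differences (Theorems~\ref{exact} and~\ref{converse}).
\item For arbitrary levels, durations and convex costs, we show that single-peaked differences make the relaxed prices clear every slot to within the sum, over durations, of the largest level (Theorem~\ref{approx}). No smaller bound is possible (Proposition~\ref{sharp}).
\item We show that a second peak removes all structure. With unit levels and any common duration of at least two, the replication factors that clear the market can form any additive semigroup, and deciding whether $N=1$ clears is NP-hard. For a fixed duration, block supply and $T$ slots, the least factor is $2^{\Theta(T)}$ in the worst case (Theorem~\ref{replic}).
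\item We apply the criterion to the charging disutilities of \cite{DJ}. Unit-level vehicles that differ only in their windows clear under every block supply if all must be served. If they may be declined, strictly nested windows are the only obstruction (Proposition~\ref{ev}).
\end{itemize}

\section{Problem Formulation}
The market has $M$ loads, one generator and time slots $1,\dots,T$. All participants are price taking. We write $a_+=\max\{a,0\}$.

\subsection{Market Entity Problems}
\subsubsection{Loads}
As in \cite{DJ}, the \textit{type} of load $i$ consists of a duration $\tau_i$, a level $l_i>0$, a utility $\overline U_i$, and disutility curves $u^{dS}_{it},u^{dE}_{it}\ge0$. The load may start at any $s\in\{1,\dots,m_i\}$, where $m_i=T-\tau_i+1$, and then occupies $W_{is}=\{s,\dots,s+\tau_i-1\}$. For each $t$ it suffers $u^{dS}_{it}$ times the fraction of its service delivered up to $t$, and $u^{dE}_{it}$ times the fraction delivered from $t$ on. Its value per unit of power is therefore
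\begin{equation}\label{value}
w_i(s)=\frac1{l_i}\bigg(\overline U_i-\frac1{\tau_i}\sum_{r\in W_{is}}\Big(\sum_{t\ge r}u^{dS}_{it}+\sum_{t\le r}u^{dE}_{it}\Big)\bigg).
\end{equation}
Define the \textit{signed disutility} $e_i(r)=(u^{dE}_{i,r+1}-u^{dS}_{ir})/l_i$ for $1\le r<T$. Then
\begin{equation}\label{incr}
w_i(s+1)-w_i(s)=-\frac1{\tau_i}\sum_{r=s}^{s+\tau_i-1}e_i(r),\qquad 1\le s<m_i.
\end{equation}
The sequence $e_i$ is arbitrary, and moving sums can take any values. Hence every vector $w_i$ arises from some curves and some $\overline U_i$.

We treat two versions of the market together. Under \textit{optional service}, as in \cite{DJ}, each load has the further option $m_i+1$ of going unserved, with $W_{i,m_i+1}=\emptyset$ and $w_i(m_i+1)=0$. Under \textit{mandatory service}, which describes utilities so large that no load is declined, it does not. The number of options is $n_i=m_i+1$ or $n_i=m_i$, respectively.

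At the prices derived in \cite{DJ}, the flexibility incentives paid to a load cancel the flexibility part of its activation price. What remains is a payment for energy at slot prices $\lambda\in\mathbb R^T$, and we work with this net payment. The \textit{best options} of load $i$ are the solutions of
\[
(\text{CONS}_i)\quad\max_{1\le s\le n_i}\ \ w_i(s)-\sum_{t\in W_{is}}\lambda_t .
\]

\subsubsection{Generator}
Delivering $L$ units in slot $t$ costs $C_t(L)$, where $C_t:\mathbb R\to\mathbb R$ is convex. The model of \cite{DJ} is $C_t(L)=c((L-g_t)_+)$, with thermal cost $c$ and renewable output $g_t$. We do not require $C_t$ to be increasing, so negative prices are allowed. The \textit{supply set} of slot $t$ is the solution set of
\[
(\text{GEN}_t)\quad\max_{L\ge0}\ \ \lambda_tL-C_t(L).
\]
We speak of a \textit{block supply} if every $C_t$ is affine between consecutive integers. A supply set that contains $L$ then contains $[\lfloor L\rfloor,\lceil L\rceil]$.

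When levels are integers, only integer quantities are ever consumed. Replacing any $C_t$ by its linear interpolation at the integers then changes the cost of no binary schedule, and amounts to trading energy in whole units. Some such convention is needed for exact clearing: under a strictly convex cost, the relaxation would split even a single indifferent load.

\subsection{The Social Planner's Problem}
A \textit{schedule} $x$ gives each load a probability vector $(x_{is})_{s\le n_i}$. It is \textit{binary} if all entries are $0$ or $1$. Its aggregate load is $L_t(x)=\sum_il_i\sum_{s:\,t\in W_{is}}x_{is}$, and its welfare is
\[
F(x)=\sum_i\sum_sl_iw_i(s)x_{is}-\sum_tC_t(L_t(x)).
\]
Problem (SPP) maximizes $F$ over binary schedules, and (SPP-R) maximizes it over all schedules.

\section{Convex Relaxation and Rounding}
\begin{definition}
(Competitive Equilibrium). A pair $(x,\lambda)$ is a \textit{relaxed equilibrium} if every load puts mass only on its best options and every $L_t(x)$ lies in the supply set of slot $t$. It is an \textit{exact equilibrium} if $x$ is also binary. A market \textit{clears} if it has an exact equilibrium.
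\end{definition}

The following facts are standard \cite{BM,DJ}.

\begin{lemma}\label{dual}
A relaxed equilibrium exists, with $\lambda\ge0$ if the $C_t$ are nondecreasing. If $(x,\lambda)$ is any relaxed equilibrium, then $x'$ solves (SPP-R) if and only if $(x',\lambda)$ is a relaxed equilibrium. In particular, the market clears if and only if (SPP-R) has a binary solution.
\end{lemma}
\begin{IEEEproof}
At a maximizer $x$ of $F$ there are subgradients $\lambda_t\in\partial C_t(L_t(x))$ such that $x$ maximizes the linearized objective. This is a relaxed equilibrium. For any $x'$ and $\lambda$,
\[
F(x')\le\sum_il_i\max_s\Big(w_i(s)-\sum_{t\in W_{is}}\lambda_t\Big)+\sum_t\sup_{L\ge0}\big(\lambda_tL-C_t(L)\big),
\]
with equality exactly when $(x',\lambda)$ is a relaxed equilibrium. The remaining claims follow.
\end{IEEEproof}

\subsection{Single-Peaked Differences}
For loads of a common duration we write $\tau$, $m$ and $n$ without subscripts. Arrange the options $1,\dots,n$ on a circle, so that $n$ is followed by $1$. Given a function $\delta$ on the options, list its $n$ increments $\delta(s+1)-\delta(s)$ around the circle and delete the zeros. A \textit{peak} is a place where a positive increment is followed by a negative one. The number of peaks is half the number of sign changes, so it is the same for $\delta$ and $-\delta$.

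\begin{definition}\label{spd}
A set of loads has \textit{single-peaked differences} if $w_i-w_j$ has at most one peak whenever $\tau_i=\tau_j$.
\end{definition}

The condition places no restriction on an individual load. It holds for any number of copies of one type, and it is preserved when a common function is added to all valuations. It is weaker than unimodality of differences on the line. For example, under mandatory service it holds for the valuations $A_i\cos(2\pi s/n-\theta_i)$ with arbitrary amplitudes and phases.

Let $P_i=\{s:x_{is}>0\}$. Call a schedule of loads with a common duration \textit{planar} if, for all $i\ne j$,
\begin{itemize}
\item[(P1)] there are no $s_1<s_2<s_3<s_4$ with $s_1,s_3\in P_i$ and $s_2,s_4\in P_j$, and
\item[(P2)] $|P_i\cap P_j|\le2$.
\end{itemize}

\begin{lemma}\label{uncross}
Let the loads have a common duration and single-peaked differences. For every schedule $x$ there is a planar schedule with the same option totals $\sum_il_ix_{is}$ and at least the same value $\sum_{i,s}l_iw_i(s)x_{is}$.
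\end{lemma}
\begin{IEEEproof}
We may assume $n\ge2$. We first remove ties without creating peaks. With $s+k$ read modulo $n$, put
\[
w_i^\varepsilon(s)=\sum_{k=0}^{n-1}\varepsilon^kw_i(s+k)+\varepsilon^n\,i\,s,\qquad 1\le s\le n.
\]
Fix $i\ne j$, and let $\delta=w_i-w_j$ and $\delta^\varepsilon=w^\varepsilon_i-w^\varepsilon_j$. If $\delta$ is not constant, then for small $\varepsilon>0$ the increment of $\delta^\varepsilon$ at $s$ has the sign of the first nonzero increment of $\delta$ at or after $s$. If $\delta$ is constant, the increments of $\delta^\varepsilon$ are $\varepsilon^n(i-j)(1,\dots,1,1-n)$. In both cases they are nonzero and change sign exactly twice around the circle.

The schedules with the same option totals as $x$ form a polytope. Some vertex $x'$ maximizes $\sum_{i,s}l_iw_i^\varepsilon(s)x'_{is}$ along a sequence $\varepsilon\downarrow0$, and hence also for $\varepsilon=0$. Its value is thus at least that of $x$. Fix a small $\varepsilon$ in the sequence, and let the $P_i$ be the supports of $x'$. If $s\in P_i$ and $s'\in P_j$, then loads $i$ and $j$ can exchange a small amount of power between $s$ and $s'$. Optimality gives
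\begin{equation}\label{exch}
\delta^\varepsilon(s)\ge\delta^\varepsilon(s').
\end{equation}
If (P1) fails, then by (\ref{exch}) the four arcs between $s_1,s_2,s_3,s_4$ contain in turn a negative, a positive, a negative and a positive increment. If (P2) fails, then $\delta^\varepsilon$ is equal at three options, and each of the three arcs between them contains increments of both signs. Either way there are more than two sign changes, a contradiction.
\end{IEEEproof}

\subsection{Rounding a Planar Schedule}
We round loads from the outside in, keeping a running error inside a fixed interval. Rules of this kind are familiar from ring loading \cite{SSW}, and planarity is used to round unsplittable flows in \cite{TVZ}.

\begin{lemma}\label{round}
Let $x$ be a planar schedule of loads with a common duration and levels at most $\ell$. There is a binary schedule $\hat x$ that gives each load $i$ an option in $P_i$ and satisfies $|L_t(\hat x)-L_t(x)|<\ell$ for all $t$.
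\end{lemma}
\begin{IEEEproof}
Loads with $|P_i|=1$ are left as they are. Order the others by decreasing $\max P_i-\min P_i$, breaking ties by increasing $|P_i|$.

We claim that if $i$ precedes $j$, then no point of $P_i$ lies strictly between $a=\min P_j$ and $b=\max P_j$. Suppose that $s$ is such a point. By (P1), $P_i\subseteq[a,b]$. The ordering then forces $a,b\in P_i$ and $|P_j|\ge|P_i|\ge3$, so $P_j$ also has a point $s'$ strictly between $a$ and $b$. If $s'=s$ then (P2) fails, and otherwise the points $a,s,s',b$ violate (P1). This proves the claim.

Once load $i$ has received an option in $P_i$, put $E_i(r)=l_i\sum_{s\le r}(x_{is}-\hat x_{is})$ for $0\le r\le n$. This function vanishes unless $\min P_i\le r<\max P_i$, and $E_i(r)=E_i(r-1)$ unless $r\in P_i$. Let $E$ be the sum of the $E_i$ over the loads processed so far. We process the loads in order and maintain
\begin{equation}\label{inv}
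0\le E(r)<\ell\qquad\text{for all }r.
\end{equation}
When load $j$ is reached, the claim shows that $E$ has a constant value $y$ on $\min P_j\le r<\max P_j$. Let $X_j(r)=\sum_{s\le r}x_{js}$. Give load $j$ the first $s\in P_j$ with $y+l_jX_j(s)\ge l_j$, which exists because $y\ge0$. For $\min P_j\le r<s$ the new value of $E(r)$ is $y+l_jX_j(r)\in[0,l_j)$. For $s\le r<\max P_j$ it is $y+l_jX_j(r)-l_j\in[0,y]$. Elsewhere it is unchanged, so (\ref{inv}) is preserved.

At the end, $L_t(x)-L_t(\hat x)=E(\min\{t,m\})-E((t-\tau)_+)$, and (\ref{inv}) gives the bound.
\end{IEEEproof}

\begin{theorem}\label{approx}
Let the loads have single-peaked differences, with arbitrary levels and durations, and let the $C_t$ be convex. Put $\ell=\sum_\tau\max\{l_i:\tau_i=\tau\}$, where the sum is over the durations present. For every relaxed equilibrium $(x,\lambda)$ there is a binary schedule $\hat x$ that gives every load a best option at $\lambda$ and satisfies
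\[
|L_t(\hat x)-L_t(x)|<\ell\qquad\text{for all }t.
\]
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{uncross} to the loads of each duration. The aggregate load is unchanged and welfare does not fall, so the new schedule solves (SPP-R). By Lemma~\ref{dual} it uses only best options at $\lambda$. Now apply Lemma~\ref{round} to each duration and add the errors.
\end{IEEEproof}

\section{Competitive Equilibrium without Replication}
The inequality in Theorem~\ref{approx} is strict, and this yields exact equilibria.

\begin{theorem}\label{exact}
Let the loads have level one, a common duration and single-peaked differences, and let the supply be a block supply. Then the prices of every relaxed equilibrium are the prices of an exact equilibrium. In particular, (SPP) and (SPP-R) have the same value.
\end{theorem}
\begin{IEEEproof}
Here $\ell=1$. The integer $L_t(\hat x)$ given by Theorem~\ref{approx} is therefore $\lfloor L_t(x)\rfloor$ or $\lceil L_t(x)\rceil$, and both lie in the supply set.
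\end{IEEEproof}

The construction takes time polynomial in $M$, $T$ and the length of the data. Indeed, the vertex in Lemma~\ref{uncross} is found by maximizing the coefficients of $1,\varepsilon,\dots,\varepsilon^n$ in turn, which requires $n+1$ linear programs. Under the hypotheses of Theorem~\ref{exact}, the construction can replace the random assignment in the mechanism \texttt{FLEX-SCHED} of \cite{DJ}. With no replication, the outcome is then efficient, the loads pay exactly what the generator receives, and no participant prefers another choice at the posted prices.

We now show that none of the three conditions on the loads can be weakened. Say that a finite set of types \textit{always clears} if the market clears for every choice of the number of loads of each type, zero included, and every block supply.

\begin{theorem}\label{converse}
Let service be optional or mandatory. Consider a finite set of types with integer levels, durations $\tau_i\ge3$ and $T\ge3\max_i\tau_i$. The set always clears if and only if all levels equal one, all durations are equal, and differences are single-peaked.

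If it does not always clear, the failure can be exhibited with the interpolation of $C_t(L)=\gamma(L-g_t)_+^2$ for some $\gamma>0$ and $g_t>0$. Under optional service, this last statement may require first raising each $\overline U_i$ by $\beta l_i\tau_i$ for a constant $\beta$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app_converse}.
\end{IEEEproof}

Under these hypotheses, then, a set of types always clears as soon as each of its pairs does.

\begin{remark}
Durations one and two are true exceptions to necessity. Let all levels be one. For $\tau=1$, (SPP-R) is a transportation problem for all valuations. For $\tau=2$, every start covers one even and one odd slot. If each $w_i(s)$ depends only on the even slot covered, then (SPP-R) is a flow from loads to even slots to adjacent odd slots. In both cases it has a binary solution under block supply, whatever the number of peaks.
\end{remark}

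\section{Replicated Economies}
When a market does not clear, one may hope that a little replication will make it do so. Following \cite{DJ}, the \textit{$N$-replica} replaces each load by $N$ copies whose level, utility and disutility are divided by $N$. The $w_i$ and $C_t$ are unchanged. Let $\mathcal N$ be the set of $N\ge1$ for which the $N$-replica clears. Averaging over copies and using Lemma~\ref{dual},
\begin{equation}\label{Nset}
\mathcal N=\{N\ge1:\ Nx\text{ is integral for some solution }x\text{ of (SPP-R)}\}.
\end{equation}
If $x$ and $x'$ are solutions, so is $(Nx+N'x')/(N+N')$. Thus $\mathcal N$ is closed under addition. Under the hypotheses of Theorem~\ref{exact} it contains every positive integer. With one more peak, closure under addition is all that survives.

\begin{theorem}\label{replic}
\begin{enumerate}
\item[(a)] If all levels equal one and the supply is a block supply, then $\mathcal N$ contains some $N\le3^T$.
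\item[(b)] Let $\tau\ge2$, let $a_1,\dots,a_k$ be positive integers, and put $B=\sum_j\log_2(2a_j)$. There is a market with optional service, $O(B)$ loads of level one and duration $\tau$, horizon $T=O(\tau B)$, $g_t\equiv1$ and $c(q)=2q$, in which every $w_i-w_j$ has at most two peaks and $\mathcal N$ is the additive semigroup generated by $a_1,\dots,a_k$. The same holds with $c(q)=2q+q^2$.
\item[(c)] For each fixed $\tau\ge2$, it is NP-hard to decide whether $1\in\mathcal N$ for markets with optional service, unit levels, duration $\tau$, either supply in (b), and at most two peaks in each difference.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app_replic}.
\end{IEEEproof}

Every nonempty set of positive integers that is closed under addition is finitely generated, so every such set occurs as $\mathcal N$. For instance, there is a market that clears at $N=3,5,6$ and at all $N\ge8$, but not at $N=1,2,4,7$. Taking a single power of two as generator gives $\min\mathcal N=2^{\Omega(T/\tau)}$. For fixed $\tau$, part (a) is therefore tight up to the base of the exponential.

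The proof encodes linear systems in schedules, in the spirit of the universality theorem of De Loera and Onn \cite{DO}. Hardness of scheduling short jobs with prescribed start times is classical \cite{SC}. The point of (c) is that it sets in at two peaks.

\section{Case Study: EV Charging}
We first give a test that can be read directly from the reported curves. Zeros are ignored when counting sign changes.

\begin{proposition}\label{cross}
Let $\tau_i=\tau_j$. Then $w_i-w_j$ has at most one peak, whatever $\overline U_i$ and $\overline U_j$ are, if service is mandatory and $e_i-e_j$ changes sign at most once, or if service is optional and $e_i-e_j$ does not change sign.
\end{proposition}
\begin{IEEEproof}
In the first case, let $e=e_i-e_j$ and assume by symmetry that $e(r)\le0$ for $r\le p$ and $e(r)\ge0$ for $r>p$. The moving sum $\sum_{r=s}^{s+\tau-1}e(r)$ is nonpositive for $s\le p-\tau+1$, nonnegative for $s\ge p+1$, and nondecreasing in between. By (\ref{incr}), the increments of $w_i-w_j$ between consecutive starts change sign at most once. Closing the circle adds one increment. In the second case those increments do not change sign, and closing the circle adds two. In both cases there are at most three sign changes around the circle, and their number is even.
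\end{IEEEproof}

In the case study of \cite{DJ}, a vehicle has a connection time $t^C_i$ and a disconnection time $t^D_i$, with $1\le t_i^C\le t_i^D\le T$. Its disutility grows quadratically outside this window:
\begin{equation}\label{evdis}
u^{dS}_{it}=\alpha_i(t^C_i-t)_+^2,\qquad u^{dE}_{it}=\alpha_i(t-t^D_i)_+^2 .
\end{equation}
There the weights $\alpha_i>0$ are equal, as are the $\overline U_i$. Say that $i$ is \textit{nested} in $j$ if $t_j^C<t_i^C$ and $t_i^D<t_j^D$.

\begin{proposition}\label{ev}
Let the disutilities be given by (\ref{evdis}).
\begin{enumerate}
\item[(a)] Under mandatory service, differences are single-peaked provided that $\alpha_i/l_i\ge\alpha_j/l_j$ whenever $i$ is nested in $j$ and $\tau_i=\tau_j$. In particular, vehicles with level one, a common duration and a common weight always clear, whatever their windows.
\item[(b)] Under optional service, let the vehicles have level one and a common weight, utility and duration $\tau\ge3$. Let $T\ge3\tau$, and let every window contain at least $\tau$ slots. Then they always clear if and only if no vehicle is nested in another.
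\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Put $\omega_i=\sqrt{\alpha_i/l_i}$ and $h_i(r)=(r+1-t_i^D)_+-(t_i^C-r)_+$. Then $e_i=\omega_i^2h_i|h_i|$, so $e_i-e_j$ has the sign of $H=\omega_ih_i-\omega_jh_j$.

(a) Label two loads of equal duration so that $\omega_i\ge\omega_j$ and $j$ is not nested in $i$. The hypothesis makes this possible. There are three cases.
\begin{itemize}
\item If $t_i^C\le t_j^C$ and $t_i^D\le t_j^D$, then $H$ is nondecreasing for $r<t_i^C$. For $r\ge t_i^C$ we have $h_i\ge\max\{h_j,0\}$, so $H\ge0$.
\item If $t_i^C\ge t_j^C$ and $t_i^D\ge t_j^D$, then for $r<t_i^D$ we have $h_i\le\min\{h_j,0\}$, so $H\le0$. For $r\ge t_i^D$, $H$ is nondecreasing.
\item If $i$ is nested in $j$, then $h_i\le h_j\le0$ for $r<t_i^C$, and $h_i\ge h_j\ge0$ for $r\ge t_i^C$.
\end{itemize}
In each case $H$ changes sign at most once. Proposition~\ref{cross} and Theorem~\ref{exact} give the claims.

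(b) If neither of $i,j$ is nested in the other, then $H$ does not change sign, and the same two results apply. If $i$ is nested in $j$, then by (\ref{value}) the difference $w_j-w_i$ is positive at the starts $1$ and $m$. It is zero at the start $t_i^C$, which lies between them, and at the option $m+1$. Hence it has at least two peaks, and Theorem~\ref{converse} applies.
\end{IEEEproof}

The same family shows that Theorem~\ref{approx} is sharp. The instance is the nested construction known from machine minimization \cite{CGKN}.

\begin{proposition}\label{sharp}
Let $\ell_1,\dots,\ell_K>0$ have sum $\ell$, and let $k\ge2$ be an integer. There is a market with $K$ durations, levels $\ell_1,\dots,\ell_K$ for these durations, and single-peaked differences, with the following property. For some relaxed equilibrium $(x,\lambda)$, every binary schedule $\hat x$ of best options has $L_t(\hat x)-L_t(x)\ge(1-1/k)\ell$ in some slot.
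\end{proposition}
\begin{IEEEproof}
Let service be mandatory, let all $C_t$ be equal, and put $B_j=(2k)^{K+1-j}$ and $T=B_1$. For $j=1,\dots,K$, cut the horizon into windows of length $B_j$. Give each window one vehicle of the form (\ref{evdis}), with level $\ell_j$ and duration $B_j/k=2B_{j+1}$. Differences are single-peaked by Proposition~\ref{ev}(a).

Split each vehicle evenly among the $k$ placements that tile its window. Then $L_t(x)=\ell/k$ for all $t$, and a constant price makes this a relaxed equilibrium. The best options of a vehicle are the starts that keep it inside its window. Any $2B_{j+1}$ consecutive slots contain a whole window of length $B_{j+1}$. By induction on $j$, every binary choice of best options has a slot covered by a vehicle of each duration, and the load in that slot is $\ell$.
\end{IEEEproof}

\section{Conclusion}
We have determined which sets of non-preemptive load types clear without replication under every block supply, for integer levels, durations of at least three, and horizons of at least three times the longest duration. Besides unit levels and a common duration, what matters is how valuations differ from one another. One peak in each difference makes replication unnecessary. Two peaks allow any semigroup of replication factors.

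Several questions remain. We have not classified sets that contain durations one or two, nor markets with short horizons. The necessity result ranges over all block supplies, and larger classes may clear when prices are known to vary slowly. Strategic reporting and network constraints are also left for future work.

\appendices

\section{Proof of Theorem \ref{converse}}\label{app_converse}
Sufficiency is Theorem~\ref{exact}. For necessity we treat in turn the three ways in which the conditions can fail. We then put the supply in the stated form.

\subsection{A Level of at Least Two}
Take one load of level $l\ge2$, and let $C_t(L)=-K\min\{L,l-1\}$ with $K$ large. Splitting the load evenly between two disjoint placements gives welfare $Kl\tau+O(1)$, since $l/2\le l-1$. A binary schedule gives at most $K(l-1)\tau+O(1)$. By Lemma~\ref{dual} the market does not clear. From now on all levels are one.

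\subsection{Two Durations}
Take two loads with durations $\sigma<\tau$. Put $b_t=1$ on $\{1,\dots,2\tau\}\cup\{2\tau+2,\dots,2\tau+1+\sigma\}$ and $b_t=0$ elsewhere. These slots exist because $T\ge3\tau$. Put $\mu_t=1$ for $t\in\{\tau-1,2\tau-1\}$, $\mu_t=-1$ for $t\in\{\tau,2\tau\}$, and $\mu_t=0$ elsewhere. The sum of $\mu$ over any $\tau$ consecutive slots of $\{1,\dots,2\tau\}$ is zero. Let
\[
C_t(L)=K\mu_tL-K^2\min\{L,b_t\}.
\]
Split the long load evenly between the starts $1$ and $\tau+1$, and the short load evenly between $\tau$ and $2\tau+2$. Then $L_t\le b_t$ for all $t$ and $\sum_t\mu_tL_t=-1/2$, so the welfare is $K^2(\sigma+\tau)+K/2+O(1)$.

A binary schedule that leaves a load unserved, or has some $L_t>b_t$, has welfare at most $K^2(\sigma+\tau-1)+O(K)$. In any other binary schedule the long load lies in $\{1,\dots,2\tau\}$, has $\mu$-sum zero, and covers $\tau$ or $\tau+1$. The short load can have a negative $\mu$-sum only by starting at $\tau$ or $2\tau$. The first start collides with the long load, and the second covers slot $2\tau+1$, where $b_t=0$. So the welfare is at most $K^2(\sigma+\tau)+O(1)$. For large $K$ the market does not clear.

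\subsection{Two Peaks}
Let types $i$ and $j$ have duration $\tau\ge3$, and let $\delta=w_i-w_j$ have at least two peaks. On each of the two arcs between two peaks, $\delta$ falls strictly below both peak values. Hence there is a number $\kappa$, not a value of $\delta$, such that $A=\{s:\delta(s)>\kappa\}$ consists of at least two separate arcs.

Define a graph $G$ on $\mathbb Z_n=\{0,\dots,n-1\}$. It has an \textit{option edge} $\{s-1,s\}$ for each option $s$, and a \textit{slot edge} $\{(t-\tau)_+,\min\{t,m\}\}$ for each slot $t$, with endpoints read modulo $n$. If the option totals change by $X(s)-X(s-1)$ for a function $X$ on $\mathbb Z_n$, then $L_t$ changes by the difference of $X$ across the edge of slot $t$.

Give vertex $r$ the \textit{charge} $\chi(r)=1_A(r)-1_A(r+1)$, with options also read modulo $n$. There are at least four nonzero charges, and they alternate in sign around the circle.

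\begin{lemma}\label{bond}
There is a set $Y\subset\mathbb Z_n$ such that $Y$ and its complement both induce connected subgraphs of $G$, and $\sum_{r\in Y}\chi(r)=\pm2$.
\end{lemma}
\begin{IEEEproof}
Let $r_1<r_2<r_3<r_4$ be the first four charged vertices. The reflection $r\mapsto m-r$ is an automorphism of $G$ and preserves alternation. If $r_2>m/2$, it sends $r_2$ and $r_3$ into $[0,m/2)$. We may therefore assume $r_2\le m/2$. Since $m\ge2\tau+1$, this gives $r_2+\tau\le n-1$.

We build a connected set $Z$ with $r_2\in Z\subseteq[r_2,r_3)$ that has a neighbor in the nonempty interval $(r_3,n-1]$.
\begin{itemize}
\item If $r_3<r_2+\tau$, put $Z=J=\{r_2\}$. The neighbor is $r_2+\tau$.
\item Otherwise let $p$ be the largest integer below $r_3$ with $p\equiv r_2\pmod\tau$, and let $p'=r_3+1-\tau$. Then $r_2<p'<r_3$ and $p+2-\tau\le p'\le p+1$. Let $J$ be the integer interval with endpoints $p$ and $p'$, and put $Z=\{r_2,r_2+\tau,\dots,p\}\cup J$. The neighbor is $p'+\tau=r_3+1$.
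\end{itemize}
In both cases $|J|\le\tau-1$, because $\tau\ge3$. Moreover $\max Z=\max J$ is congruent to $r_2$ or $r_2+1$ modulo $\tau$.

Put $Y=\{0,\dots,r_3\}\setminus Z$. Its complement $Z\cup(r_3,n-1]$ is connected. Its charged vertices are $r_1$ and $r_3$, which have the same sign. Since $0\in Y$, it remains to show that every $r\in Y\setminus\{0\}$ has a smaller neighbor in $Y$. This is clear if $r-1\in Y$. If $r-1\in Z$, then $r\le\max J+1$, and $r$ is congruent to $r_2+1$ or $r_2+2$. Thus $r-\tau<\min J$ and $r-\tau\not\equiv r_2\pmod\tau$. The neighbor $(r-\tau)_+$ therefore lies in $Y$.
\end{IEEEproof}

Put $d_s=1_Y(s)-1_Y(s-1)$. For a vector $z$ of option totals, write $z(A)=\sum_{s\in A}z_s$ and let $L_t(z)$ be its aggregate load. Summation by parts gives $d(A)=\sum_{r\in Y}\chi(r)=\pm2$, and so $d(A^c)=\mp2$. Define
\[
z^\theta_s=(-d_s)_++\theta d_s .
\]
The vectors $z^0$ and $z^1$ are binary, and $k_i=z^{1/2}(A)$ and $k_j=z^{1/2}(A^c)$ are positive integers. The market will have $k_i$ loads of type $i$ and $k_j$ loads of type $j$.

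Give option $s$ the price
\[
\pi(s)=\max\{w_i(s)-\kappa,\,w_j(s)\}+1_{\{d_s=0\}}+\pi_0 .
\]
Here $\pi_0$ is chosen so that $\pi(m+1)=0$ under optional service, and is arbitrary otherwise. Choose $\lambda$ with $\sum_{t=s}^{s+\tau-1}\lambda_t=\pi(s)$ for $s\le m$, which is a triangular system. The best options of type $i$ are then the $s\in A$ with $d_s\ne0$. Those of type $j$ are the $s\notin A$ with $d_s\ne0$.

Let $I_t$ be the interval with endpoints $L_t(z^0)$ and $L_t(z^1)$, and put $C_t(L)=\lambda_tL+\operatorname{dist}(L,I_t)$. This is a block supply whose supply set at $\lambda_t$ is $I_t$. Share the part of $z^{1/2}$ on $A$ equally among the loads of type $i$, and the rest equally among those of type $j$. The result is a relaxed equilibrium at $\lambda$.

Suppose that the market clears. By Lemma~\ref{dual} it has an exact equilibrium at the same $\lambda$. Its option totals $z$ are integers with $z(A)=k_i$. The vectors $z$ and $z^0$ have the same sum, so $X(r)=\sum_{s\le r}(z_s-z^0_s)$ is an integer function on $\mathbb Z_n$.

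Consider an edge with both ends in $Y$, or both outside $Y$. If it is the edge of option $s$, then $d_s=0$, and so $z_s=z_s^0=0$. If it is the edge of slot $t$, then $I_t$ is a single point, and so $L_t(z)=L_t(z^0)$. In both cases $X$ is equal at the two ends. By Lemma~\ref{bond}, $X$ is constant on $Y$ and on its complement. Hence $z=z^\theta$ for an integer $\theta$. But $z(A)=k_i$ and $d(A)\ne0$ force $\theta=1/2$, a contradiction.

\subsection{The Form of the Supply}
Take any of the markets above, and a relaxed equilibrium $(x,\lambda)$ of it. Choose $\beta\ge0$ with $\lambda'_t=\lambda_t+\beta>0$ for all $t$. Under mandatory service the best options at $\lambda'$ are those at $\lambda$. Under optional service this holds after each $\overline U_i$ is raised by $\beta l_i\tau_i$. Let $\gamma>4\max_t\lambda'_t$, and replace $C_t$ by the interpolation of $\gamma(L-g_t)_+^2$, where $g_t$ is chosen as follows.
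\begin{itemize}
\item If $L_t(x)$ is an integer $k$, put $g_t=k+1/2$. The first $k$ units are free and the next costs $\gamma/4>\lambda_t'$. The supply set at $\lambda'_t$ is $\{k\}$.
\item Otherwise put $k=\lceil L_t(x)\rceil$ and $g_t=k-\sqrt{\lambda'_t/\gamma}$. The first $k-1$ units are free, the $k$th costs $\lambda'_t$, and the next costs more than $\gamma$. The supply set is $[k-1,k]$.
\end{itemize}
The new supply sets contain $L_t(x)$ and are contained in the old ones. So $(x,\lambda')$ is a relaxed equilibrium of the new market. If that market cleared, then by Lemma~\ref{dual} it would clear at $\lambda'$, and the same schedule would clear the old market at $\lambda$. This completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem \ref{replic}}\label{app_replic}
\subsection{The Upper Bound}
Fix the prices of a relaxed equilibrium. By Lemma~\ref{dual}, the solutions of (SPP-R) form a polytope. It consists of the schedules on best options for which each $L_t(x)$ lies in an interval with integer or infinite endpoints. Let $x$ be a vertex with $k$ fractional entries, and assume $k>0$, since otherwise $N=1$ will do.

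With the other entries fixed, the fractional entries solve a nonsingular $k\times k$ system with an integer right-hand side. Its rows are load equations $\sum_sx_{is}=1$ and tight slot constraints. A load with a fractional entry has at least two, so there are at most $k/2$ load rows. Hence $k\le2T$.

List the slot rows in time order. In each column their ones are consecutive. Subtracting from each slot row its predecessor preserves the determinant and leaves at most three nonzero entries, each $\pm1$, in every column of the system. By Hadamard's inequality, the absolute value $N$ of the determinant is at most $3^{k/2}\le3^T$. By Cramer's rule $Nx$ is integral, and (\ref{Nset}) gives (a).

\subsection{Encoding a Linear System}
Call a system \textit{elementary} if its variables $\xi_a$ range over $[0,1]$ and each equation has the form $\xi_a+\xi_b=\xi_f$ or $\xi_a=1$. Given a solvable elementary system, we build a market whose relaxed solutions correspond to the solutions of the system.

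A \textit{chain} with $k$ links occupies slots $o+1,\dots,o+k\tau+1$ for some offset $o$. It has the \textit{positive} starts $o+1+j\tau$ and the \textit{negative} starts $o+2+j\tau$, for $0\le j<k$. Its \textit{inner} slots are all but the first and the last. Each inner slot is covered by exactly one positive and one negative start, and any two consecutive starts of the chain share an inner slot. So if only these starts are used, every inner slot has load one if and only if all positive starts carry a common mass $\xi\in[0,1]$ and all negative starts carry $1-\xi$.

Fill the horizon with chains on disjoint slots. Each variable $\xi_a$ gets a chain with one link per occurrence, and at least one link. Each equation $\xi_a+\xi_b=\xi_f$ gets two adjacent one-link chains, with starts $s_1<s_2<s_3<s_4$. We describe each load $i$ by the set $S_i$ that will be its set of best options. Below, $a^+$ and $a^-$ denote a positive and a negative start of the chain of $\xi_a$ that has not yet been used.
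\begin{itemize}
\item An equation $\xi_a+\xi_b=\xi_f$ gets three loads, $\{s_1,a^+\}$, $\{s_4,b^+\}$ and $\{s_2,s_3,f^-\}$.
\item An equation $\xi_a=1$ gets the load $\{a^+\}$.
\item Each remaining chain start $s$ gets the load $\{s,m+1\}$.
\end{itemize}
Every chain start belongs to exactly one load.

Put $\lambda_t=1$ on inner slots and $\lambda_t=0$ elsewhere. With $g_t\equiv1$ and either cost in (b), the supply sets are $\{1\}$ and $[0,1]$, respectively.

Let $R$ consist of the chain starts and the option $m+1$, viewed as a cycle in their circular order. Let $\varphi_i(r)$ be minus the distance in this cycle from $r$ to $S_i$, and let $\rho(s)$ be the first element of $R$ at or after option $s$. Number the loads $i=1,\dots,M$, and put
\[
w_i(s)=\sum_{t\in W_{is}}\lambda_t+i\,\big(\varphi_i(\rho(s))-\varphi_i(m+1)\big)-1_{\{s\notin R\}}.
\]
Then $w_i(m+1)=0$, and the set of best options of load $i$ at $\lambda$ is $S_i$. By the remark after (\ref{incr}), these valuations come from nonnegative disutility curves.

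We next count peaks. Each $S_i$ is a proper subset of the cycle $R$, made of at most two runs of at most two elements each. So $\varphi_i$ has at most two peaks, its increments lie in $\{0,\pm1\}$, and every zero increment lies directly between two nonzero increments of opposite sign. For $i>j$, the increments of $i\varphi_i-j\varphi_j$ have the signs of those of $\varphi_i$ wherever the latter are nonzero. Thus $i\varphi_i-j\varphi_j$ has at most two peaks. The increments of $w_i-w_j$ are those of $i\varphi_i-j\varphi_j$ with zeros inserted, so the same holds for $w_i-w_j$.

Now $(x,\lambda)$ is a relaxed equilibrium if and only if each load $i$ uses only $S_i$ and each inner slot has load one. The end slots of a chain then automatically have load at most one. The chain of $\xi_a$ defines a value $\xi_a\in[0,1]$. For an equation $\xi_a+\xi_b=\xi_f$, the first two loads put masses $1-\xi_a$ on $s_1$ and $1-\xi_b$ on $s_4$. Hence $s_2$ and $s_3$ carry $\xi_a$ and $\xi_b$, and the third load requires $\xi_a+\xi_b+(1-\xi_f)=1$. The load $\{a^+\}$ requires $\xi_a=1$, and the loads $\{s,m+1\}$ require nothing.

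Relaxed equilibria at $\lambda$ therefore correspond one to one to solutions $\xi$. The system is solvable, so by Lemma~\ref{dual} these are all the solutions of (SPP-R). Each entry of $x$ is $0$, some $\xi_a$, or some $1-\xi_a$, and every $\xi_a$ occurs. By (\ref{Nset}),
\begin{equation}\label{Nxi}
\mathcal N=\{N\ge1:\ N\xi\text{ is integral for some solution }\xi\}.
\end{equation}
Both $M$ and $T/\tau$ are at most a constant times the number of variables and equations.

\subsection{Semigroups and Hardness}
By repeated doubling and addition, the equation $\sum_ja_j\xi_j=1$ with $\xi\ge0$ can be written as an elementary system of size $O(B)$. Each auxiliary variable is a combination $\sum_ja'_j\xi_j$ with integers $0\le a'_j\le a_j$. It thus lies in $[0,1]$, and it is a multiple of $1/N$ whenever the $\xi_j$ are. The system is solvable. By (\ref{Nxi}), $N\in\mathcal N$ if and only if $N=\sum_ja_jN_j$ for some integers $N_j\ge0$. This proves (b).

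An instance of the NP-complete exact cover problem asks for a binary solution of a family of equations $\sum_{j\in J}\xi_j=1$. Write the family as an elementary system in the same way, and test by linear programming whether it is solvable. If it is not, the instance is negative, and we output the market of (b) with the single generator $2$. If it is, we output the market constructed above. By (\ref{Nxi}), $1\in\mathcal N$ exactly when the instance is positive. This proves (c). \hfill$\blacksquare$

\end{document}
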